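\documentclass{amsart}

\usepackage{fullpage,parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}

\title{No Finite Set of Cooperators Invades the Square Grid under Random Asynchronous Updating with Cheating Advantage below $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the Prisoner's Dilemma process each vertex of a graph cooperates or defects. A cooperating neighbour is worth $1$ to a cooperator and $T>1$ to a defector, and vertices copy their most successful neighbour one at a time, in random order. We prove that on the infinite four-neighbour grid with $1<T<\frac43$, every configuration with finitely many cooperators reaches a stable configuration with probability $1$. This was known for clusters of at most four cooperators, and it is false under synchronous updating. We also prove that the process terminates with probability $1$ on every finite graph of maximum degree $\Delta\geq2$ when $1<T<\frac{\Delta}{\Delta-1}$, after a linear expected number of strategy changes. For $\Delta\geq 3$ this bound on $T$ is best possible. The case of the toroidal grid answers a question of Duffy and Janssen.
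\end{abstract}

\maketitle

\section{Introduction}

In a well-mixed population playing the Prisoner's Dilemma, defectors always outscore cooperators. On a network, cooperators who sit together may outscore the defectors around them, and so be copied. A basic question about such a model is whether a finite group of cooperators can \emph{invade}, that is, spread without bound through a field of defectors. Szab\'o and F\'ath \cite{SF} survey the large literature on evolutionary games on graphs.

The standard lattice model is that of Nowak and May \cite{NM}, in which all vertices simultaneously copy their most successful neighbour. Schweitzer et al.\ \cite{SBM} analyse its four-neighbour version, and the simulations of Segovia-Martin \cite{Se} relate the overall level of cooperation to the fate of small clusters. Huberman and Glance \cite{HG} find by simulation that the outcome can change completely when vertices update one at a time. Nowak, Bonhoeffer and May \cite{NBM} reply that cooperators and defectors still coexist for a range of pay-offs.

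Proofs are much scarcer than simulations. Brewster and Nowak \cite{BN} determine, for certain pay-offs, the front that grows from a single defector under synchronous updating. Asynchronous imitation is known to converge when each player prefers its neighbours to use its own strategy (see Riehl, Ramazi and Cao \cite{RRC}). This excludes the Prisoner's Dilemma, where a defector prefers cooperators.

The closest earlier work is that of Duffy and Janssen \cite{DJ}. They introduce a scheme in which, in each round, the vertices that wish to change strategy are updated in random order. For the square grid with cheating advantage $1<T<\frac43$, they show that a cluster of at most four cooperators stabilises with probability $1$. Their method is to list the families of shapes through which such a cluster passes, and they judge it impractical already for five cooperators. They also leave open whether the process always terminates on a toroidal grid, and they ask about other asynchronous schemes.

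In this paper we show that on the square grid with $1<T<\frac43$, every finite set of cooperators, connected or not, stabilises with probability $1$. This holds for the scheme of \cite{DJ} and for the usual random sequential scheme. With the same pay-offs and synchronous updating, a $2\times2$ square invades. Thus for these pay-offs the update scheme alone decides whether invasion is possible. The theorem is qualitative: it gives no bound on the final number of cooperators.

In Section \ref{sec:grid} we prove that growth is bounded (Theorem \ref{thm:main}). We classify no shapes. A potential function shows that an endless evolution eventually uses only two kinds of move, which we call slides and turns. Both can be seen in the analysis of four-vertex clusters in \cite{DJ}. A second function shows that the number of turns at even vertices stays within a constant of the number at odd vertices. The random order, however, makes this difference behave as a simple random walk, which is a contradiction. The main difficulty is that nearby clusters interfere: two of them might advance side by side, each removing the other's random choices.

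In Section \ref{sec:finite} we prove termination on every finite graph of maximum degree $\Delta$ when $1<T<\frac{\Delta}{\Delta-1}$ (Theorem \ref{thm:finite}). We deduce that finite configurations on the grid stabilise. We also deduce that on $\Z^d$, for $1<T<\frac{2d}{2d-1}$ and independent initial strategies of any density, every vertex eventually stops changing.

\section{Preliminaries}

Let $G=(V,E)$ be a graph of maximum degree at most $\Delta$, where $\Delta\geq 2$. A \emph{configuration} makes each vertex a \emph{cooperator} or a \emph{defector}. Write $N[v]$ for the closed neighbourhood of $v$, and $k(v)$ for the number of cooperator neighbours of $v$. The \emph{score} of $v$ is $k(v)$ if $v$ cooperates and $Tk(v)$ if $v$ defects, where $T>1$ is the \emph{cheating advantage}.

A vertex $v$ is \emph{weak} if the highest score in $N[v]$ is attained only by vertices whose strategy differs from that of $v$. Otherwise it is \emph{strong}. To \emph{update} $v$ is to change its strategy if it is weak at that moment. A change of strategy is a \emph{flip}. It is a \emph{birth} if the vertex becomes a cooperator, and a \emph{death} otherwise.

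Let $C_t$ be the configuration at the start of round $t$, and let $W_t$ be its set of weak vertices. If $W_t=\emptyset$, then $C_t$ is \emph{stable} and the process \emph{terminates}. Otherwise a uniformly random permutation of $W_t$ is drawn. In the \emph{PD process} of \cite{DJ}, all vertices of $W_t$ are updated in this order, one per \emph{subround}. In the \emph{sequential process} only the first is updated. The latter gives the sequence of flips seen when vertices update at the rings of independent Poisson clocks of equal rate. Both processes have the following properties.
\begin{itemize}
\item A vertex flips at most once in a round, and only if it is weak at the start of that round.
\item Given the past, the vertex updated in a subround is uniform among the vertices of $W_t$ not yet updated.
\end{itemize}
Unless we say otherwise, our statements apply to both processes.

\begin{proposition}\label{prop:rule}
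Let $1<T<\frac{\Delta}{\Delta-1}$ and $m(v)=\max\{k(x):x\in N[v]\}$. A defector $v$ is weak if and only if every defector in $N[v]$ has $k<m(v)$. A cooperator $v$ is weak if and only if some defector in $N[v]$ has $k=m(v)$.
\end{proposition}

\begin{proof}
If both strategies occur in $N[v]$, then $m(v)\geq1$. Now use $j<Tj$ for $j\geq1$, and $Tj<j+1$ for $j<\Delta$.
\end{proof}

\section{Evolution of Finite Sets of Cooperators in the Infinite Grid}\label{sec:grid}

Throughout this section $G$ is the four-neighbour grid $\Z^2$, we have $1<T<\frac43$, and $C_0$ has finitely many cooperators. We apply the symmetries of the grid freely. A \emph{square} is the vertex set of a $4$-cycle.

\begin{lemma}\label{lem:fair}
Let $\mathcal P$ be a property of a vertex that implies that it is weak, and that depends only on its position and on the strategies within distance $2$ of it. With probability $1$, if infinitely many rounds begin with some vertex having $\mathcal P$, then infinitely many flips are made by vertices having $\mathcal P$.
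\end{lemma}

\begin{proof}
Wait for a round that begins with such a vertex, and choose one, $v$. Then wait for the next update within distance $2$ of $v$. In the PD process this comes in the same round. In the sequential process it comes with probability $1$, since $v$ stays weak and $|W_t|=O(t)$. With conditional probability at least $\frac1{13}$ it is an update of $v$, which then flips while having $\mathcal P$. Repeat this trial and apply the conditional Borel--Cantelli lemma.
\end{proof}

We use this lemma for only countably many properties. We discard the exceptional null events without further comment.

A \emph{plus} is a closed neighbourhood $N[c]$ consisting of cooperators, and $c$ is its \emph{centre}. The next observation is due to Duffy and Janssen \cite{DJ}.

\begin{proposition}\label{prop:plus}
With probability $1$ the process reaches a configuration in which no defector has $k=4$. From then on no defector has $k=4$, and no vertex of a plus dies.
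\end{proposition}

\begin{proof}
A cooperator adjacent to a defector has $k\leq3$. So by Proposition \ref{prop:rule}, just before $v$ is born all defectors in $N[v]$ have $k\leq 2$. A vertex that dies has a defector neighbour. Hence no flip creates a defector with $k=4$. The neighbours of such a defector are weak, so the finitely many initial ones disappear, by Lemma \ref{lem:fair}. Afterwards the centre of a plus outscores every defector.
\end{proof}

By restarting the process, we assume that $C_0$ has no defector with $k=4$. Call a defector with $k=3$ a \emph{leaf}. By Proposition \ref{prop:rule}, a defector $v$ is weak exactly when one of the following holds.
\begin{itemize}
\item[(B1)] It has a cooperator neighbour $c$ with $k(c)=3$, and $N[v]$ contains no leaf.
\item[(B2)] It has exactly one cooperator neighbour $u$, with $k(u)=2$, and its other neighbours have $k\leq1$.
\end{itemize}
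A birth by (B1) is a \emph{completion}; it creates a plus with centre $c$. A vertex born by (B2) is a \emph{bud} with \emph{parent} $u$.

\subsection{Lasting Cooperators}

A \emph{life} of a vertex is a maximal interval of time during which it cooperates.

\begin{lemma}\label{lem:back}
Suppose that $v$ is born as a bud, and that the current life of its parent $u$ began with a birth. Then $2u-v$ already lies in a plus.
\end{lemma}

\begin{proof}
Suppose first that $u$ lies in a plus. As $k(u)=2$, the centre is a neighbour of $u$. It must be $2u-v$, for otherwise $v$ has two neighbours in the plus.

Otherwise $u$ was born as a bud, with $k(u)=1$. Let $z$ be the first neighbour of $u$ born since then. Just before that birth $k(u)\leq1$, so it was a completion with some centre $c\neq u$.

If $c,z,u$ are not collinear, then $z$ and $u+c-z$ lie in this plus. They are the two cooperator neighbours of $u$, and $v$ is opposite one of them. If $c,z,u$ are collinear, let $e$ be either unit vector perpendicular to their line. Then $z+e$ has two neighbours in the plus, so its neighbour $u+e$ can never satisfy (B2) with parent $u$. Hence $v=2u-z$.
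\end{proof}

In this situation we call $2u-v$ the \emph{back} of the bud $v$. The other cooperator neighbour of $u$ at the time of the birth is the \emph{flank} of $v$.

A cooperator is \emph{lasting} if its current life never ends, and \emph{transient} otherwise. Let $L$ be the set of lasting cooperators at a given moment. This set depends on the future, and we use it only in arguments about a fixed realisation of the process. It is finite, it gains one vertex at each \emph{lasting birth}, and it never loses a vertex. Let $L_\infty$ be its limit. Every plus lies in $L$, and no vertex outside $L$ has four neighbours in $L$.

A square is \emph{flat} if it contains exactly two vertices of $L$, and these are adjacent. An edge with both ends in $L$ is \emph{one-sided} if exactly one of the two squares containing it is flat. Let $F$ be the number of flat squares and $\Phi$ the number of one-sided edges.

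\begin{lemma}\label{lem:table}
Consider a lasting birth at $v=(0,0)$ that is either a completion with centre $c=(0,-1)$ or a bud as in Lemma \ref{lem:back}. Up to reflection it has one of the following types, and changes $F$ and $\Phi$ as shown.
\begin{center}
\begin{tabular}{|c|l|c|c|}
\hline
Type & Description & $F$ & $\Phi$\\
\hline
a & completion; $c$ is the only neighbour in $L$ & $-2$ & $-2$\\
b & completion; $(-1,0)\in L$ and $(-1,1)\notin L$ & $0$ & $0$\\
c & completion; $(-1,0)\in L$ and $(-1,1)\in L$ & $-2$ & $\leq0$\\
d & completion; $(0,1)\in L$, and neither of $(\pm1,1)$ is in $L$ & $0$ & $-2$\\
e & completion; $(0,1)\in L$, and at least one of $(\pm1,1)$ is in $L$ & $\leq-2$ & $\leq0$\\
f & bud; parent and flank are in $L$ & $0$ & $0$\\
g & bud; parent or flank is not in $L$ & $\leq2$ & $0$\\
\hline
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
In a completion $k(v)\leq2$, so types a--e are exhaustive. The edges from $c$ to $(\pm1,-1)$ have non-flat lower squares, since $(0,-2)\in L$. Each of these edges whose upper square was flat therefore contributes $-1$ to both $F$ and $\Phi$. There are two such edges in types a, d and e, and one in types b and c.

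It remains to consider the two squares containing $v$ and $(0,1)$. In type a neither is flat before or after the birth. In type b one becomes flat, on a new edge whose other square lies in $L$. In type c one ceases to be flat. In type d both become flat on the same new edge, which is thus not one-sided. In type e at least one ceases to be flat. A change in a single square alters $\Phi$ by at most $1$, and the first five rows follow.

Now let $v$ be a bud with parent $u$ and flank $\ell$. If $u\notin L$, no square containing $v$ is flat before or after the birth. If $u\in L$ and $\ell\notin L$, both squares on the new edge $uv$ become flat. If $u,\ell\in L$, then $u\ell$ was one-sided, because the back is in $L$. It loses its flat square, and the new edge $uv$ is one-sided.
\end{proof}

We call a birth of type b a \emph{slide}, and a birth of type f a \emph{turn}. With $\bullet$ for a vertex in $L$ and $\circ$ for a vertex outside $L$, they look as follows:
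\[
\text{slide:}\quad
\begin{matrix}\circ&\circ& \\ \bullet&v&\circ\\ \bullet&\bullet&\bullet\\ &\bullet& \end{matrix}
\qquad\qquad\qquad
\text{turn:}\quad
\begin{matrix} &\circ& \\ \circ&v&\circ\\ \circ&\bullet&\bullet\\ &\bullet& \end{matrix}
\]

We say that a statement holds at \emph{far} vertices if it holds at all times outside some finite set. This set may depend on the realisation, and we enlarge it finitely many times below.

\begin{proposition}\label{prop:far}
The quantity $F$ is bounded, and the following hold at far vertices.
\begin{enumerate}
\item Every lasting birth is a slide or a turn.
\item A transient cooperator was born as a bud, and its only cooperator neighbour is its parent. Its parent, back and flank are lasting, and the fourth neighbour of the parent defects throughout its life. When it dies it is adjacent to a leaf.
\item The parent and flank of a bud are in $L$ at the start of the round in which it is born.
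\item No round begins with a defector that satisfies (B1) and has either exactly one cooperator neighbour or two opposite ones.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma \ref{lem:table} covers all lasting births except finitely many, which are adjacent to initial cooperators. Since $\Phi\geq0$, types a and d occur finitely often.

A far transient $x$ was born as a bud. Suppose that some neighbour is born during its life. The first such birth takes place while $k(x)\leq1$, so it is a completion with a centre other than $x$. As $x\notin L$, it has type a. This is impossible for far $x$, so $x$ has no cooperator neighbour other than its parent. In particular, far parents are lasting.

Suppose that a far bud with parent $u$ has a transient flank $\ell$. Then $u$ is also the parent of $\ell$, so $2u-\ell$ lies in a plus. Together with $\ell$ and the back, this gives $k(u)\geq3$, contrary to (B2). So far flanks are lasting, and type g occurs finitely often. Hence $F$ is bounded and types c and e occur finitely often. This proves (1).

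If the fourth neighbour of the parent of a transient cooperated, the transient would lie in a plus. The parent therefore has $k=3$ throughout, and only a leaf can outscore it. This proves (2).

For (3), let $v$ have parent $u$ and flank $\ell$. At the start of the round $v$ is weak, so it has a cooperator neighbour with $k\geq2$. That neighbour is lasting, so it is $u$. If $\ell\notin L$ at this time, then $\ell$ defects, as it flips at most once in the round. Since $k(u)\geq2$, the vertex $2u-\ell$ then cooperates. It defects when $v$ is born, so it is a transient with parent $u$ and back $\ell$, a contradiction.

Finally, the birth of a defector as in (4) has type a, d or e. So (4) follows from Lemma \ref{lem:fair}.
\end{proof}

\begin{corollary}\label{cor:simple}
The following hold at far vertices.
\begin{enumerate}
\item Every flat square eventually ceases to be flat, and a lasting birth destroys exactly one flat square.
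\item If a vertex outside $L$ has three neighbours in $L$, then neither it nor its fourth neighbour is in $L_\infty$.
\item If three consecutive vertices of a row lie in $L$, the middle one has a third neighbour in $L$. If a maximal interval of $L$ in a row has exactly two vertices, they lie in a square contained in $L$.
\item Let $B$ be a rectangle of far vertices. If two vertices of $L\cap B$ are joined by a path in $L_\infty\cap B$, then they are joined by a path in $L\cap B$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) holds because $F$ is bounded and far lasting births are slides or turns. Neither a slide nor a turn has two opposite neighbours in $L$. This gives (2), since no vertex outside $L$ has four neighbours in $L$.

For (3), consider the last of the given vertices to join $L$. It is an end vertex; let $x$ be its neighbour among the given vertices. If it is a slide, it fills a square containing $x$. If it is a turn, then $x$ is its parent, so the flank is a neighbour of $x$ outside the row and the back is a third vertex in the row.

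For (4), a turn has one neighbour in $L$, and the two neighbours of a slide are already joined through the fourth vertex of their square. So no birth merges two components of $L\cap B$.
\end{proof}

\subsection{Caps and Contours}

A \emph{north cap} is a maximal interval of $L$ in a row such that no vertex directly above it is in $L$. East, south and west caps are defined by rotation. Our next aim is to show that turns occur only on caps.

\begin{lemma}\label{lem:wide}
Consider a far turn, with coordinates chosen so that it occurs at $v=(0,0)$ with parent $u=(0,-1)$ and flank $\ell=(1,-1)$. Suppose that $(2,-1)\in L$ at the start of its round. Then at that time $(1,0)$, $(1,1)$ and $(2,0)$ defect, while $(2,1)$ and $(3,0)$ cooperate.
\end{lemma}

\begin{proof}
We work at the start of the round, when $v$ is weak and $u,\ell\in L$. The vertex $(1,0)$ is not lasting, since it defects when $v$ is born. By Proposition \ref{prop:far}(2) it is not transient, since both horizontal neighbours of $\ell$ cooperate. So it defects.

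If $k(u)=3$, then $(-1,-1)$ is a transient, so $(-1,0)$ defects. Then $v$ violates Proposition \ref{prop:far}(4). Hence $v$ satisfies (B2). It follows that $(0,1)$ defects and that $k((1,0))=1$, so $(1,1)$ and $(2,0)$ defect.

By Corollary \ref{cor:simple}(3), $k(\ell)=3$. By Proposition \ref{prop:far}(4), $(1,0)$ does not satisfy (B1), so it is adjacent to a leaf. Neither $v$ nor $(1,1)$ is a leaf. So $(2,0)$ is a leaf.
\end{proof}

\begin{lemma}\label{lem:cap}
When a far turn occurs directly above its parent, the parent belongs to a north cap.
\end{lemma}

\begin{proof}
Use the coordinates of Lemma \ref{lem:wide}, and suppose not. Then when $v$ is born there is a least $j$ such that $(0,-1),\dots,(j,-1)$ and $(j,0)$ are all in $L$. By (B2) we have $j\geq3$, and $j\leq F+1$.

At the start of the round, $(j,0)$ is either in $L$ or a weak defector. In both cases its closed neighbourhood then meets $L$. Apply Corollary \ref{cor:simple}(4) to $[0,j+1]\times[-1,1]$. Since $(0,0),\dots,(j-1,0)\notin L$, we find that $(0,-1),\dots,(j,-1)$ are in $L$ at the start of the round. We work at this time. By Lemma \ref{lem:wide}, $y=(2,1)$ and $z=(3,0)$ cooperate, and the square $S=\{1,2\}\times\{-1,0\}$ is flat.

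If $z$ is transient, its parent is $(3,-1)$, so $(4,-1)$ defects and $j=3$. But $z$ cannot die and be born again in one round. Hence $z\in L$. There are three cases for $y$.

\emph{Case 1: $y\in L$.} By Corollary \ref{cor:simple}(2), applied to $(2,0)$, the square $S$ stays flat for ever. This is a contradiction.

\emph{Case 2: $y$ is a transient with parent $(3,1)$.} Then $\{2,3\}\times\{0,1\}$ is also flat. The first of $(1,0),(2,0),y$ to join $L$ is not $(2,0)$, which would destroy two flat squares. Once it has joined, $(2,0)$ has three neighbours in $L$. The remaining flat square then stays flat for ever, a contradiction.

\emph{Case 3: $y$ is a transient with parent $(2,2)$.} None of $(1,1),(2,1),(3,1)$ is in $L$. The flat square below the parent and flank of $y$ is eventually destroyed. So for some $i\in\{1,2,3\}$ we have $(i,2)\in L$ and $(i,1)\in L_\infty$. Corollary \ref{cor:simple}(4), applied to $\{i\}\times[-1,2]$, gives $(i,0)\notin L_\infty$. Thus $i\neq3$. Since $S$ is eventually destroyed, $(3-i,0)\in L_\infty$. Now all four neighbours of $(i,0)$ are in $L_\infty$, a contradiction.
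\end{proof}

Replace each vertex of $L$ by the unit cell centred on it. The boundary of the resulting region splits into closed \emph{contours}. Where two cells meet only at a point, we let each contour turn around its own cell. At the centre of each square that it visits, a contour has a convex corner ($+$), has a concave corner ($-$), or goes straight ($0$). It goes straight exactly at the flat squares. Caps correspond to straight segments between two convex corners. Call a straight segment between two concave corners a \emph{cup}. Caps and cups have length at most $F+1$.

Up to reversal, a slide and a turn act on a contour by
\[
(+,-,0)\ \longmapsto\ (0,+,-)\qquad\text{and}\qquad(+,0)\ \longmapsto\ (0,+,+,-),
\]
respectively. By Lemma \ref{lem:cap}, for a far turn the next corner along the contour is convex. Hence, after some time, the numbers of caps and of cups are constant, and we may follow each individually. A cup can only get shorter. A cap can get longer, or it can \emph{make a turn} at a vertex $v$. In the latter case it is replaced by the cap $\{v\}$, which faces the same way.

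Define the \emph{sign} of the vertex $(i,j)$ to be $\pi(i,j)=(-1)^{i+j}$.

\begin{lemma}\label{lem:balance}
The sum of $\pi(v)$ over the turns made so far is bounded in time.
\end{lemma}

\begin{proof}
Give each unit segment of a contour the sign of its cell. Along a contour the sign changes exactly at the flat squares, so each corner has a sign. Let $\Gamma$ be the sum of the signs of the convex corners minus the sum of the signs of the concave corners. By the rules above, a slide leaves $\Gamma$ unchanged. A turn at $v$ removes a convex corner of sign $-\pi(v)$, and adds two convex corners and one concave corner of sign $\pi(v)$. So it adds $2\pi(v)$ to $\Gamma$.

Cut the contours at every flat square, and once in every cap and every cup. The number of pieces is bounded. In each piece the sign is constant and the corners are alternately convex and concave. So each piece contributes at most $1$ to $|\Gamma|$.
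\end{proof}

The pieces in this proof are diagonal staircases. Every finite portion of a contour of $L_\infty$ is a portion of a contour of $L$ at all late times. Moreover, two corners of $L_\infty$ that lie on one staircase of $L$ at arbitrarily late times lie on one staircase of $L_\infty$. So the boundary of $L_\infty$ also consists of finitely many staircases. Outside a finite set it is therefore a finite, possibly empty, union of infinite diagonal staircases, which we call \emph{rays}.

Let us describe $L_\infty$ near the rays that point north-east; the other three directions are alike. Put $D_h=\{(i,j):j-i=h\}$. Far to the north-east, each line $D_h$ is either \emph{full} (contained in $L_\infty$) or \emph{empty} (disjoint from $L_\infty$). Statements about such a line refer to this far part. A \emph{band} is a maximal set of consecutive full lines. A band has at least two lines, since every far vertex of $L$ has a neighbour in $L$. Two bands are separated by at least two empty lines, since no vertex outside $L$ has four neighbours in $L$. Any two vertices of a band are joined by a path in the band that stays in the rectangle they span.

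Let $I$ be a far cap, and consider cooperators within distance $10$ of it. If $I$ is within distance $30$ of a ray, call such a cooperator \emph{foreign} when it is lasting and lies in a band other than that of $I$, or is transient and has its parent in such a band. A foreign cooperator is at least two lines away from the band of $I$. If $I$ is not within distance $30$ of a ray, no cooperator is foreign.

\begin{lemma}\label{lem:clear}
The following hold at far vertices.
\begin{enumerate}
\item Let $I$ be a north cap. Any cooperator within distance $10$ of $I$ and in a higher row is either foreign or a transient directly above a vertex of $I$.
\item Two consecutive vertices of an empty line never cooperate at the same time.
\item At the start of a round in which a cap makes a turn, the cap consists of just the parent and the flank of that turn.
\end{enumerate}
\end{lemma}

\begin{proof}
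(1) Let $x\in L$ be a nearby vertex, not in a lower row than $I$ and not in another band. It is joined to the nearest vertex of $I$ by a path in $L_\infty$ within the rectangle they span. By Corollary \ref{cor:simple}(4) there is such a path in $L$. Since $I$ is a north cap, $x\in I$. Apply this to the given cooperator if it is lasting, and to its parent if it is transient.

(2) Suppose that $D_1$ is empty and that $(0,1)$ and $(1,2)$ cooperate. They are transients, and we may assume that their parents lie on the full line $D_0$. A parent has only one transient neighbour, so $(1,1)$ defects and the parents are $(0,0)$ and $(2,2)$. By Corollary \ref{cor:simple}(4) they are joined in $L\cap[0,2]^2$, necessarily through $(1,0),(2,0),(2,1)$. The later lasting birth of $(1,1)$ then destroys two flat squares, which is impossible.

(3) Otherwise Lemma \ref{lem:wide} applies, and by (1) the cooperator $(2,1)$ is foreign. It lies on the same line $D_h$ as the parent $(0,-1)$. So the nearby bands must consist of lines $i+j=h$. The cap meets the line $i+j=1$ at $(2,-1)$, and $(2,1)$ lies on $i+j=3$. So the band of the cap ends at $h=1$, and the lines with $h=2,3$ are empty. Now $(2,1)$ and $(3,0)$ contradict (2).
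\end{proof}

\subsection{Caps That Move For Ever}

A cap that makes finitely many turns stays in a bounded region. Call a cap that makes infinitely many turns \emph{free} if its distance from the complement of $L_\infty$ tends to infinity, and \emph{guided} otherwise.

By Lemma \ref{lem:clear}(3), successive far turns of a north cap differ by $(-1,1)$, $(0,1)$ or $(1,1)$. A guided north cap comes within bounded distance of some ray infinitely often. After a reflection, that ray points north-east. Along the turns $(i,j)$ of the cap, $j-i$ is then eventually non-decreasing, and it is bounded on a subsequence. So it is eventually equal to a constant $h$, and every far vertex of $D_h$ joins $L$ as a turn of this cap. We say that the cap \emph{tracks} $D_h$. Up to symmetry, every guided cap has this form.

At the start of a round, call two adjacent defectors an \emph{open pair} if both satisfy (B2), and their cooperator neighbours are adjacent vertices of a square of cooperators. Distinct open pairs are disjoint. By Proposition \ref{prop:far}(2), a far open pair sits on a cap with two vertices.

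The next lemma shows that guided caps come in pairs that advance in step.

\begin{lemma}\label{lem:guided}
Suppose that a north cap tracks $D_0$ to the north-east. Then the following hold.
\begin{enumerate}
\item An east cap tracks $D_3$, and the numbers of turns made by the two caps differ by a bounded amount.
\item There are no far open pairs on the north cap.
\item When the north cap makes a far turn, $L$ already has a vertex in a higher row.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the time between two consecutive far turns of the north cap a \emph{period}. To study a period, translate along $D_0$ so that these turns are $(0,0)$ and $(1,1)$. Let $t$ be the round of the second. At the start of round $t$ the cap is $\{(0,0),(1,0)\}$.

Throughout the period $(1,2)$ and $(2,1)$ defect. Indeed, they lie on $D_1$ and $D_{-1}$, so they are not foreign. By Lemma \ref{lem:clear}(1), the only remaining possibility is that $(2,1)$ is a bud with parent $(2,0)$, and Proposition \ref{prop:far}(3) excludes this.

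Put $q=(0,1)$ and $a=(-1,2)$. Say that the cap is \emph{screened} when $a$ and at least one of $(-2,1),(0,3)$ cooperate. These three vertices are consecutive on $D_3$. In each period, at least one of the following cases occurs.

\emph{Case A: $q$ is born during the period.} It must die before the turn at $(1,1)$, so it is a transient with parent $(0,0)$. By Proposition \ref{prop:far}(3) its flank is $(1,0)$, so $(-1,0)$ defects throughout its life. It dies next to a leaf $w$. As $(1,1)$ is not a leaf, $w$ is $(-1,1)$ or $(0,2)$, and the cap is then screened. Just after the birth of $q$ we had $k(w)\leq2$. So some birth on $D_3$ raised $k(w)$ from $2$ to $3$. By (B2), this birth was a completion.

\emph{Case B: $q$ is a strong defector at the start of round $t$.} At that time $(1,1)$ is weak and has $k=1$. By Proposition \ref{prop:far}(4) it satisfies (B2), so $k(q)=1$. Since $q$ is strong and $k((0,0))\geq2$, one of $(-1,1),(0,2)$ has $k\geq2$. Also $(-1,0)$ defects, as it is not in $L$ and has the two cooperator neighbours $(0,0)$ and $(-1,-1)$. So the cap is screened at the start of round $t$.

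\emph{Case C: some round begins during the period with $q$ a weak defector and with the cap equal to $\{(0,0),(1,0)\}$.}

If Case C occurs in infinitely many periods, then so does Case A. To see this, fix a large integer $R$ and consider the following property of a vertex $x$: it is a weak defector on $D_1$ with first coordinate at least $R$, the vertex $x+(1,0)$ defects, and $x+(0,-1)$, $x+(1,-1)$, $x+(0,-2)$ cooperate. In Case C the vertex $q$ has this property. Conversely, if $x$ has it, then $x+(0,-1)$ is in $L$ and $x+(1,0)$ is not. So a flip of $x$ is an instance of Case A. Now apply Lemma \ref{lem:fair} for every $R$.

It follows that the cap is screened in infinitely many periods. When it is screened, $a$ is foreign by Lemma \ref{lem:clear}(1), and $D_3$ is full by Lemma \ref{lem:clear}(2). So $D_0$ and $D_3$ lie in different bands, and $D_1,D_2$ are empty. In particular, a north cap guided to the north-east tracks the highest line of its band. By reflection, an east cap guided to the north-east tracks the lowest line of its band.

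We next find such a cap in the band of $D_3$. Take a piece of the ray that borders $D_3$ from below, as far out as we please. At a late time it is part of a contour of $L$. Follow this contour away from the origin until the first cap or cup. Up to there the contour moves only north and east, and it alternates between them except at flat squares. So this cap or cup is still further out, is within bounded distance of $D_3$, and belongs to the same band. Cups stay in a bounded region, so it is a cap, and it faces south or east. There are finitely many caps, so one of them occurs arbitrarily far out. A south cap never moves north. So it is a guided east cap, and it tracks $D_3$.

Thus there are no far completions on $D_3$. Hence Case A, and with it Case C, occurs in only finitely many periods. This proves (2), and shows that all late periods fall under Case B. So when $(1,1)$ joins $L$, either $a$ or a neighbour of $a$ on $D_4$ is already in $L$. This proves (3).

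By Corollary \ref{cor:simple}(4), no far vertex of $L\cap(D_3\cup D_4)$ lies east of the column of the east cap. So each far turn of the north cap is at most three columns east of the east cap. The same argument with the two caps exchanged bounds the difference in the other direction. This proves (1).
\end{proof}

Call a subround a \emph{toss} if the vertex updated belongs to an open pair of the current round, and its partner has not yet been updated in that round.

\begin{lemma}\label{lem:free}
On a free cap, the far turns are exactly the far tosses.
\end{lemma}

\begin{proof}
Let the cap face north. Once it is far enough out, it has no foreign cooperators.

We first show that no transient $q$ is ever directly above it. During the life of such a $q$ the cap makes no turn. Indeed, by Proposition \ref{prop:far}(3) and Lemma \ref{lem:clear}(3), the parent of $q$ would be the parent or the flank of that turn, whereas (B2) requires the vertices above both to defect. So $q$ is still above the cap when it dies next to a leaf $w$. By Lemma \ref{lem:clear}(1), $w$ lies between two transients directly above the cap, and the vertex below $w$ is the flank of both. Then $k(w)\geq2$ just before the later of these two was born, contrary to (B2).

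So no nearby cooperator is ever in a higher row than the cap. Suppose that the cap makes a turn in some round. At the start of that round it has two vertices, which lie in a square of cooperators by Corollary \ref{cor:simple}(3). The two vertices above them are weak and have $k=1$. By Proposition \ref{prop:far}(4) they satisfy (B2), so they form an open pair. The turn occurs at one of them.

Conversely, suppose that a round begins with an open pair on the cap. By Lemma \ref{lem:clear}(3), the cap makes no turn until one of the pair is updated. The first one to be updated is therefore still weak, with $k=1$, and it is born. It is lasting by the above, so it is a turn. Its partner then has two neighbours in $L$, and cannot be a turn.
\end{proof}

\begin{theorem}\label{thm:main}
Let $1<T<\frac43$, and let $C_0$ be any configuration of $\Z^2$ with finitely many cooperators. In both the PD process and the sequential process, with probability $1$ only finitely many vertices ever cooperate.
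\end{theorem}

\begin{proof}
For a positive integer $R$, consider the tosses so far whose open pair lies outside $[-R,R]^2$. Let $M_R$ be the sum of the signs of the vertices updated in these tosses. This definition does not refer to the future. The two vertices of an open pair have opposite signs, and while neither has been updated they are equally likely to be updated next. So $M_R$ is a martingale, indexed by subrounds, with increments in $\{-1,0,1\}$. With probability $1$, a martingale with bounded increments either converges or is unbounded \cite[Theorem 4.3.1]{Du}. Hence, with probability $1$, for every $R$ either $M_R$ is unbounded or it involves only finitely many tosses.

Fix a realisation and take $R$ large. By Lemmas \ref{lem:guided}(2) and \ref{lem:free}, $M_R$ differs by a bounded amount from the sum of $\pi$ over the turns of free caps. By Lemma \ref{lem:guided}(1), the guided caps are matched in pairs. The caps of a pair make turns of opposite sign, and in equal numbers up to a bounded error. So the sum of $\pi$ over the turns of guided caps is bounded. Lemma \ref{lem:balance} now shows that $M_R$ is bounded. There are therefore only finitely many far tosses, and so there are no free caps.

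Suppose that $L_\infty$ is infinite, say unbounded to the north. Then infinitely many lasting births occur in a row higher than all of $L$. These are not slides, so infinitely many of them are turns of a single north cap. That cap is guided, which contradicts Lemma \ref{lem:guided}(3). So $L_\infty$ is finite. Every far transient is adjacent to $L_\infty$, and the theorem follows.
\end{proof}

The theorem depends on the update scheme, as the following elementary observation shows.

\begin{proposition}\label{prop:sync}
Let $1<T<\frac43$. If in each round all weak vertices flip simultaneously, then a $2\times2$ square of cooperators in $\Z^2$ grows without bound.
\end{proposition}

\begin{proof}
Suppose that the highest cooperators are exactly $(0,0)$ and $(1,0)$, and that the two vertices below them cooperate. Then the weak vertices of the next row up are exactly $(0,1)$ and $(1,1)$. The vertex $(0,0)$ is strong: its defector neighbours have $k=1$ unless $(-1,-1)$ cooperates, in which case they have $k\leq2$ and $k((0,-1))\geq3$. Likewise $(1,0)$ is strong. So the same situation recurs one row higher after each round.
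\end{proof}

\section{Termination in the Toroidal Grid and Other Finite Graphs}\label{sec:finite}

It remains to rule out endless flipping within a bounded region. This needs no geometry. Define the \emph{level} of a flip at $v$ to be the value of $m(v)$ just before it, so that levels lie in $\{1,\dots,\Delta\}$.

\begin{theorem}\label{thm:finite}
For each $\Delta\geq2$ there is a constant $K_\Delta$ with the following property. Let $G$ be a graph on $n$ vertices with maximum degree at most $\Delta$, and let $1<T<\frac{\Delta}{\Delta-1}$. From any initial configuration, in both the PD process and the sequential process, the expected total number of flips is at most $K_\Delta n$. In particular, both processes terminate with probability $1$.
\end{theorem}

\begin{proof}
All implied constants, and the constant $\delta>0$, depend only on $\Delta$. We show by downward induction on $j$ that the expected number of flips of level at least $j$ is $O(n)$. Assume this for levels greater than $j$.

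\emph{Step 1: births.} After a birth of level $j$ at $v$, some cooperator neighbour $u$ has $k(u)=j+1$. The next death in $N[u]$ has level greater than $j$. So between two births of level $j$ at $v$ there is a flip of level greater than $j$ within distance $2$ of $v$. Call a flip \emph{major} if it has level greater than $j$ or is a birth of level $j$. It follows that the expected number of major flips is $O(n)$. It remains to count deaths of level $j$.

\emph{Step 2: threats.} A \emph{threat} is a defector $w$ with $k(w)=j$ that has a cooperator neighbour $x$ with $m(x)=j$. We call $x$ a \emph{target} of $w$. A target is weak.

Only major flips change the set of vertices with $k>j$, and a major flip creates $O(1)$ threats. A flip of level less than $j$ has no defector with $k=j$ in its closed neighbourhood, before or after it occurs. So it changes neither the threats nor their targets. A death of level $j$ at $v$ is adjacent to at least one threat, and it ends every threat adjacent to $v$. Afterwards all neighbours of $v$ have $k<j$, and the only possible new threat is $v$.

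Call a death of level $j$ \emph{final} if the dying vertex does not become a threat. Final deaths decrease the number of threats, and only major flips increase it. So the expected number of final deaths is $O(n)$.

\emph{Step 3: the sequential process.} After a non-final death of level $j$ at $v$, the vertex $v$ has a target $x$ with $k(x)<j$. With probability at least $\delta$, the next flip within distance $2$ of $x$ is the death of $x$, which is final. Each final death arises in this way from at most one non-final death. So the expected number of deaths of level $j$ is $O(n)$.

\emph{Step 4: the PD process.} Let $w$ be a threat at the start of round $t$. Consider the event that, among the weak vertices within distance $3$ of $w$, the defectors come before the cooperators in round $t$ and after them in round $t+1$. This event has conditional probability at least $\delta$. We claim that it forces a major flip or a final death within distance $4$ of $w$ in one of these two rounds.

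Suppose that there is no such major flip. A target of $w$ lies in $W_t$, and stays weak until a neighbour of $w$ dies. So some neighbour $v$ of $w$ dies at level $j$ in round $t$. If this death is not final, then $v$ is a threat whose neighbours all have $k<j$. There is now no birth within distance $2$ of $v$ until the nearby weak cooperators of round $t+1$ have all been updated. A target of $v$ stays weak until a neighbour of $v$ dies. So a neighbour of $v$ dies in this interval, with $k<j$. That death is final, and the claim follows.

Each flip serves $O(1)$ pairs $(t,w)$. So the expected number of pairs $(t,w)$ such that $w$ is a threat at the start of round $t$ is $O(n)$.

Finally, assign each death of level $j$ to one of the threats that it ends. The deaths of level $j$ in one round then split into chains $v_1,\dots,v_r$. Here $v_{i+1}$ is assigned to the threat created by the death of $v_i$, and $v_1$ is assigned to a threat $v_0$ that was present at the start of the round or was created by a major flip in it. The expected total number of such starting threats is $O(n)$. Condition on the past at the start of the round or at that major flip, respectively. A chain of length at least $r$ requires a walk of $r$ steps from $v_0$ whose vertices $v_1,\dots,v_r$ are distinct and are updated in this order in the rest of the round. This has probability at most $\Delta^r/r!$. So the expected length of a chain is at most $e^\Delta$, which completes the induction.

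Every round before termination contains a flip, so the last statement follows.
\end{proof}

\begin{corollary}\label{cor:stable}
Let $1<T<\frac43$. With probability $1$, both processes terminate from every configuration of a toroidal grid, and from every configuration of $\Z^2$ with finitely many cooperators.
\end{corollary}

\begin{proof}
The first claim is Theorem \ref{thm:finite} with $\Delta=4$. For the second, as long as all cooperators lie in $[-R,R]^2$, the process on $\Z^2$ agrees with the process on the finite grid $[-R-3,R+3]^2$. So the probability that it runs for ever with all cooperators in $[-R,R]^2$ is $0$. Take the union over $R$ and apply Theorem \ref{thm:main}.
\end{proof}

For $\Delta\geq3$, the upper bound on $T$ in Theorem \ref{thm:finite} cannot be raised.

\begin{proposition}
Let $\Delta\geq3$ and $\frac{\Delta}{\Delta-1}<T<\frac{\Delta-1}{\Delta-2}$. There is a configuration of a finite tree of maximum degree $\Delta$ from which neither process can terminate.
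\end{proposition}

\begin{proof}
Let the root $w$ have children $v_1,\dots,v_{\Delta-1}$. Give each $v_i$ one child $u_i$, and give each $u_i$ exactly $\Delta-1$ children. Let $w$ be the only defector. Since $T(\Delta-1)>\Delta$, the weak vertices are the $v_i$. The first to be updated, say $v_1$, dies. Now $w$ scores $T(\Delta-2)<\Delta-1$, and $v_1$ scores $T<\Delta-1$. So $v_1$ is the only weak vertex, and the next round restores the initial configuration.
\end{proof}

The PD process also makes sense on $\Z^d$ with infinitely many cooperators. In each round, order the weak vertices by independent uniform labels in $[0,1]$. The outcome of a round at $v$ depends only on the vicinity of the paths from $v$ that have steps of length at most $2$ and decreasing labels. The probability that there is such a path with $r$ vertices is at most $c^r/r!$, where $c$ depends only on $d$. So the process is well defined. As for zero-temperature spin systems \cite{NNS}, a bound on the mean number of flips per vertex shows that each vertex eventually stops flipping.

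\begin{corollary}\label{cor:density}
Let $d\geq1$, $1<T<\frac{2d}{2d-1}$ and $p\in[0,1]$, and let each vertex initially cooperate independently with probability $p$. In the PD process on $\Z^d$, with probability $1$ every vertex flips finitely often. If $\rho(p)$ is the probability that the origin ends as a cooperator, and $r_t$ is the density of cooperators in $C_t$ on the $d$-dimensional toroidal grid of side $n$, then
\[
\lim_{t\to\infty}\lim_{n\to\infty}\mathbb E(r_t)=\rho(p).
\]
\end{corollary}

\begin{proof}
Fix $t$. By the estimate above, the histories of the origin in the first $t$ rounds on the torus and on $\Z^d$ can be coupled to agree with probability tending to $1$ as $n\to\infty$. By Theorem \ref{thm:finite} and symmetry, the origin of the torus makes at most $K_{2d}$ flips in expectation. It makes at most $t$ flips in $t$ rounds, so the same bound passes to the first $t$ rounds on $\Z^d$. Let $t\to\infty$. Both claims follow.
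\end{proof}

\section{Conclusion}

For $1<T<\frac43$, no finite set of cooperators invades the square grid under either of the two asynchronous schemes, although four cooperators suffice under synchronous updating. Invasion is also impossible for $T>\frac32$, for a much simpler reason. In that range a vertex can be born only if it has exactly one cooperator neighbour, and that neighbour has $k\geq2$. A newborn vertex thus never gains a cooperator neighbour, and all births are adjacent to initial cooperators. We do not know whether asynchronous invasion is possible for $\frac43\leq T\leq\frac32$.

Our proof of Theorem \ref{thm:main} gives no rate, whereas Duffy and Janssen give an exponential tail bound for the growth of clusters of four cooperators. It would be useful to have such a bound for every finite configuration. We have also not shown that the two limits in Corollary \ref{cor:density} may be exchanged. Finally, Section \ref{sec:grid} relies on the geometry of the plane throughout, and we do not know whether a finite set of cooperators can invade $\Z^3$ when $1<T<\frac65$.

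\end{document}
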